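# A Canonical Metric for Similarity Orders: Intrinsic Dimension and Network Design without Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

In the combinatorial framework a dataset is known only through its similarity order: each point ranks the others, and no distances are given. Very different metrics can be consistent with the same order. We show that all of them are governed by one *canonical metric*, computable from the order in polynomial time. It agrees with the order up to a factor of 13. Seen from any point, it separates near objects from far ones at least as sharply as every consistent metric does, up to an absolute constant and up to a cap chosen in advance. No assumption on dimension or disorder is needed.

We derive three consequences. First, the doubling dimension of the canonical metric is at most a constant times the disorder dimension, and at most a constant times the doubling dimension of any consistent metric. This settles the structural part of the unification challenge of Lifshits and Zhang. Second, every consistent metric with aspect ratio below the cap is, up to a constant factor, a sum of scaled copies of the canonical metric, each shortcut through one extra point. Third, we give a deterministic polynomial-time algorithm for Steiner forest, and for every constrained forest problem with a proper function, that sees only the order. Its output is within a constant factor of optimal for all consistent metrics simultaneously, whatever their aspect ratio.

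Our algorithms read the whole order, which takes $O(n^2\log n)$ comparisons.

## 1 Introduction

**The Combinatorial Framework.** Suppose that the only question we may ask about $n$ objects is whether $x$ is closer to $y$ or to $z$. Goyal, Lifshits and Schütze [12] and Lifshits and Zhang [15] showed that such questions suffice for fast similarity search, provided that ranks obey a relaxed triangle inequality with a small *disorder constant* $D$.

Lifshits and Zhang left open how this framework relates to the metric one. They saw no reduction between the two, and they gave examples, due to Indyk, in which small disorder and small doubling dimension each occur without the other. They asked whether other distance problems can be solved from ranks. Their closing *unification challenge* asks for a framework that contains both notions of dimension.

The obstacle is that the order says very little about any particular distance. The metrics $|i-j|$, $\sqrt{|i-j|}$ and $10n+|i-j|$ on $\{1,\dots,n\}$ give the same comparisons. The first is a line, and the last is almost uniform. In this example one metric, the line, is the most spread out, and the others are concave distortions of it. We prove that something similar holds for every similarity order.

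**Results.** Call a metric *consistent* if it never contradicts the order.

*A canonical metric* (Theorem 3.1). Given any similarity order and any $\delta\in(0,1]$, we compute a metric $\rho$ with the following property. Whenever $x$ ranks $y\ne x$ before $z$, we have $\rho(x,y)\le13\rho(x,z)$ and
$$\frac{\rho(x,y)}{\rho(x,z)}\le 416\max\Big\{\frac{d(x,y)}{d(x,z)},\ \delta\Big\}\qquad\text{for every consistent metric } d .$$
The same $\rho$ satisfies an analogous inequality for ranks, with an exponent that depends on $D$. The algorithm knows neither $d$ nor $D$.

*One dimension for both frameworks* (Theorem 4.1). We define an *ordinal dimension* that depends only on the order. It is at most the doubling dimension of every consistent metric, and it is $O(1+\log D)$. For $\delta\le2^{-11}$, the doubling dimension of $\rho$ equals it up to a constant factor. Thus a fixed dataset of either kind can be turned into a doubling metric by comparisons alone. This answers the structural part of the unification challenge. We do not obtain subquadratic preprocessing, and we do not treat query points outside the dataset.

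*Unknown distances reduce to one unknown point* (Theorem 5.1). Add to $\rho$ a *hub*: one new point through which paths may take a shortcut. Every consistent metric of aspect ratio at most $1/\delta$ is within a constant factor of a nonnegative combination of such one-hub metrics. A solution that is good for every position of the hub is therefore good for all these consistent metrics.

*Network design from ranks* (Theorem 6.2). Consider any constrained forest problem with a proper function, in the sense of Goemans and Williamson [11]. Examples are Steiner forest, $T$-join and point-to-point connection. From the order alone we compute, deterministically and in polynomial time, one forest that is an $O(1)$-approximation in every consistent metric. There is no restriction on dimension, disorder or aspect ratio. The constant is large, and we have not optimized it.

**Technical contribution.** The basic tool is a real function built by repeated Voronoi bisection. It obeys a gradient estimate in all consistent metrics at once. We combine these functions with weights that solve a fixed-point equation, and analyze the result by a maximum principle. For network design we run two moat-growing processes side by side, with the first financing the second. The second process decides which small components a long connection should use and which it should bypass.

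### 1.1 Comparisons with related work

**Metrics from comparisons.** Ordinal embedding theory recovers distances from dense samples of a Euclidean domain [4, 13] or of a geodesic space [14]. Le Gouic [14] does this by iterating midpoints. Our dataset is arbitrary, so recovery is impossible, and we control the whole family of consistent metrics instead. Our dyadic construction follows the classical proof of Urysohn's lemma.

By a theorem of Macías and Segovia [16], a suitable power of a quasimetric is equivalent to a metric. Together with the packing argument of [15], this is another route to the $O(1+\log D)$ bound on the ordinal dimension. It does not give the inequality displayed above, on which Sections 5 and 6 depend. The telescoping in Section 5 is modeled on K-divisibility in interpolation theory [7].

**Optimization from ranks.** Constant factors are known for several *maximization* problems in this model [3]. Minimum spanning trees are studied in [10, 17], and we claim no novelty for that special case. The paper [17] also shows that no deterministic algorithm beats $4/3$ for Steiner tree, so some constant loss is unavoidable. To our knowledge, no constant factor was known for Steiner forest or for general proper functions. Bipartite matching in which only one side ranks the other [2, 8] is a model with less information, and there the loss is $\Omega(\log n)$ [2].

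**Moat growing.** Our first process and its degree argument come from [1, 11]. Growing extra moats from a budget, and tracking whose budget paid for which moat, comes from the prize-collecting clustering of Bateni, Hajiaghayi and Marx [6]. Goel and Estrin [9] also seek one network for a whole family of costs, but their distances are known and their costs are concave in the flow.

## 2 The Combinatorial Framework

Let $S$ be a set of $n\ge2$ points. A *similarity order* gives, for every $x\in S$, a linear order $\preceq_x$ on $S$ with $x$ first. Sorting recovers it from $O(n^2\log n)$ comparisons. We write $\mathrm{rank}_x(y)$ for the position of $y$, starting from $\mathrm{rank}_x(x)=0$. The *disorder constant* [15] is the least $D$ such that, for all $x,y,z$,
$$\mathrm{rank}_x(y)\le D\big(\min\{\mathrm{rank}_x(z),\mathrm{rank}_z(x)\}+\min\{\mathrm{rank}_y(z),\mathrm{rank}_z(y)\}\big).$$
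The *disorder dimension* is $1+\log D$. Logarithms are binary.

A metric $d$ is *$H$-monotone* if $y\preceq_x z$ implies $d(x,y)\le H\,d(x,z)$. It is *consistent* if it is 1-monotone. Its *aspect ratio* is its largest distance divided by its smallest positive one. Its *doubling dimension* $\mathrm{ddim}(d)$ is the logarithm of the least $N$ such that every ball is covered by $N$ balls of half the radius.

The next definition lets us treat distances and ranks together.

**Definition 2.1.** *Let $D\ge1$. A $D$-gauge is a function $q:S\times S\to[0,\infty)$ that vanishes exactly on the diagonal, has $q(x,y)\le q(x,z)$ whenever $y\preceq_x z$, and satisfies, for all $x,y,z$,*
$$q(x,y)\le D\big(q(x,z)+q(z,y)\big),\tag{2.1}$$
$$q(x,y)\le D\big(q(z,x)+q(z,y)\big).\tag{2.2}$$
*For a $D$-gauge we put $\Lambda=D^2+D$ and $\alpha=1/\log\Lambda$, so that $\Lambda^\alpha=2$.*

Every consistent metric is a 1-gauge, and then $\alpha=1$. If the disorder constant is $D$, then $q(x,y)=\mathrm{rank}_x(y)$ is a $D$-gauge. The restriction of a $D$-gauge to a subset is a $D$-gauge for the restricted order.

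## 3 The Canonical Metric

### 3.1 Data Structures

**Bisector functions.** Fix distinct $a,b\in S$. To every closed dyadic interval $I\subseteq[0,1]$ we assign a partition $(A_I,N_I,B_I)$ of $S$. The interval $[0,1]$ gets $(\{a\},S\setminus\{a,b\},\{b\})$.

Given the partition for $I$, let $N^-$ consist of those $w\in N_I$ whose first choice in $A_I\cup B_I$ lies in $A_I$. Let $N^+=N_I\setminus N^-$. The left half of $I$ gets $(A_I,N^-,B_I\cup N^+)$, and the right half gets $(A_I\cup N^-,N^+,B_I)$.

Put $\varphi_{ab}(a)=0$ and $\varphi_{ab}(b)=1$. For any other $w$, the intervals with $w\in N_I$ form an infinite nested chain, and $\varphi_{ab}(w)$ is their common point. By induction on the depth of $I=[s,t]$,
$$\varphi_{ab}\le s\text{ on }A_I,\qquad s\le\varphi_{ab}\le t\text{ on }N_I,\qquad \varphi_{ab}\ge t\text{ on }B_I.\tag{3.1}$$

If $N^+=\emptyset$, the left half inherits the partition of $I$, so $\varphi_{ab}=s$ on $N_I$. The case $N^-=\emptyset$ is symmetric. Otherwise $N_I$ splits properly. Hence $\varphi_{ab}$ is computable in polynomial time, and its values have $O(n)$ bits.

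**Weights.** Choose any $a_0$, and let $b_0$ be last in its list. Call $(a_0,b_0)$ the *seed*. We want weights $c_{ab}$ and a pseudometric $\rho_0$ with $c_{a_0b_0}=1$ and
$$\rho_0(x,y)=\max_{a\ne b}c_{ab}\,|\varphi_{ab}(x)-\varphi_{ab}(y)|,\tag{3.2}$$
$$c_{ab}=\tfrac1{13}\max_{w\preceq_a b}\rho_0(a,w)\qquad\text{for }(a,b)\ne(a_0,b_0).\tag{3.3}$$

To solve these equations, form a complete digraph on the ordered pairs. Give the arc from $(a',b')$ to $(a,b)$ the value
$$\tfrac1{13}\max_{w\preceq_a b}|\varphi_{a'b'}(a)-\varphi_{a'b'}(w)|\ \le\ \tfrac1{13}.$$
Let $c_{ab}$ be the largest product of values along a walk from the seed to $(a,b)$. Simple paths attain these maxima, and Dijkstra's algorithm finds them. With $\rho_0$ defined by (3.2), the optimality equation for these products is exactly (3.3).

We have $c_{ab}\le\rho_0(a,b)\le1$ and $\rho_0(a_0,b_0)=1$. Therefore
$$y\preceq_x z\ \Longrightarrow\ \rho_0(x,y)\le13\,\rho_0(x,z).\tag{3.4}$$

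### 3.2 Algorithm

The input is a similarity order and a rational $\delta\in(0,1]$.

1. Compute $\rho_0$. Let $s$ be its least positive value.
2. Partition $S$ into classes of points at $\rho_0$-distance zero. On each class $Z$ with at least two points, recursively compute a metric $\rho_Z$.
3. Output $\rho(x,y)=\rho_0(x,y)$ for points in different classes, and $\rho(x,y)=\delta s\,\rho_Z(x,y)$ for points in the same class $Z$.

The two seed points lie in different classes, so there are fewer than $n$ calls.

### 3.3 Analysis

**Lemma 3.1.** (Gradient estimate) *Let $q$ be a $D$-gauge and $\varphi=\varphi_{ab}$. Let $x\ne y$ and $h=q(x,a)+q(x,b)$.*

1. *$|\varphi(x)-\varphi(y)|\le4\,(q(x,y)/h)^\alpha$.*
2. *If $q(x,y)<R\le h$, then there are $u,v$ with $q(x,u)<R$, $q(x,v)<R$ and*
$$|\varphi(x)-\varphi(y)|\le8\,(q(x,y)/R)^\alpha\,|\varphi(u)-\varphi(v)|.$$

*Proof.* Put $h_I=\min_{u\in A_I}q(x,u)+\min_{v\in B_I}q(x,v)$, so that $h_{[0,1]}=h$. We first show that
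$$h_I\le\Lambda h_{I'}\quad\text{for each half }I'\text{ of }I.\tag{3.5}$$
By symmetry, take the left half. Let $u\in A_I$ and $w\in B_I\cup N^+$ attain $h_{I'}$. If $w\in B_I$, there is nothing to prove. Otherwise $w$ ranks some $v\in B_I$ before $u$. By (2.2), $q(w,v)\le q(w,u)\le Dh_{I'}$. By (2.1),
$$h_I\le q(x,u)+q(x,v)\le q(x,u)+Dq(x,w)+D^2h_{I'}\le\Lambda h_{I'}.$$

Let $\gamma=|\varphi(x)-\varphi(y)|$, and assume $\gamma>0$. Choose $k$ with $\gamma/4\le2^{-k}<\gamma/2$. Some dyadic interval $J$ of length $2^{-k}$ lies strictly between $\varphi(x)$ and $\varphi(y)$. By (3.1), one of $x,y$ is in $A_J$ and the other is in $B_J$. Thus $h_J\le q(x,y)$. By (3.5), the ancestor $I_j$ that is $j$ levels above $J$ has $h_{I_j}\le\Lambda^jq(x,y)$.

Taking $j=k$ gives $2^k\ge(h/q(x,y))^\alpha$, which proves part 1.

For part 2, take the largest $j$ with $\Lambda^jq(x,y)<R$. Then $0\le j<k$ and $2^{j+1}\ge(R/q(x,y))^\alpha$. Let $u,v$ attain $h_{I_j}$, which is less than $R$. By (3.1),
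$$|\varphi(u)-\varphi(v)|\ge2^{j-k}\ge\frac\gamma8\Big(\frac R{q(x,y)}\Big)^\alpha.\qquad\square$$

**Lemma 3.2.** (Maximum principle) *For every $D$-gauge $q$, all $z\ne x$ and all $y\preceq_x z$,*
$$\rho_0(x,y)\le416\,\big(q(x,y)/q(x,z)\big)^\alpha\rho_0(x,z).$$

*Proof.* Fix $x$ and $z$, and put
$$R=q(x,z),\qquad\mu=\max_{w\preceq_x z}\rho_0(x,w),\qquad M=\max_{y\preceq_x z,\ y\ne x}\frac{\rho_0(x,y)}{q(x,y)^\alpha}.$$
By (3.4), it suffices to prove $M\le32\mu/R^\alpha$. Assume $M>0$. Let $y$ attain $M$, let $(a,b)$ attain the maximum in (3.2) for $x,y$, and put $h=q(x,a)+q(x,b)$.

We use two observations. Every $w$ with $q(x,w)<R$ precedes $z$ in the list of $x$. Also, every $w\preceq_a b$ satisfies
$$q(x,w)\le D\big(q(x,a)+q(a,b)\big)\le D(h+Dh)=\Lambda h.\tag{3.6}$$

Suppose that $\Lambda h<R$. Then $(a,b)$ is not the seed, since otherwise (3.6) would apply to $w=z$. So $c_{ab}=\rho_0(a,w)/13$ for some $w\preceq_a b$. Both $a$ and $w$ precede $z$, and hence
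$$\rho_0(a,w)\le\rho_0(x,a)+\rho_0(x,w)\le Mh^\alpha+M(\Lambda h)^\alpha=3Mh^\alpha.$$
Lemma 3.1(1) now gives $\rho_0(x,y)\le\frac{12}{13}Mq(x,y)^\alpha$. This contradicts the choice of $y$.

Therefore $h\ge R/\Lambda$. If $q(x,y)\ge R/\Lambda$, then $M\le2\mu/R^\alpha$. Otherwise apply Lemma 3.1(2) with radius $R/\Lambda$. The resulting points $u,v$ precede $z$, so
$$c_{ab}|\varphi_{ab}(u)-\varphi_{ab}(v)|\le\rho_0(u,v)\le2\mu.$$
It follows that $\rho_0(x,y)\le8(\Lambda q(x,y)/R)^\alpha\cdot2\mu=32\mu\,(q(x,y)/R)^\alpha$. $\square$

**Theorem 3.1.** (Canonical metric) *For every similarity order and every rational $\delta\in(0,1]$, the algorithm runs in time polynomial in $n$ and the bit length of $\delta$. It returns a 13-monotone metric $\rho$. For every $D\ge1$, every $D$-gauge $q$, and all $y\preceq_x z$ with $y\ne x$,*
$$\frac{\rho(x,y)}{\rho(x,z)}\le416\max\Big\{\Big(\frac{q(x,y)}{q(x,z)}\Big)^{\alpha},\ \delta\Big\}.$$

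*Proof.* The running time was accounted for above. We argue by induction on $n$, and prove also that $\rho\le1$.

A triangle inside one class, or meeting three classes, inherits the triangle inequality. Any other triangle has two equal sides of length at least $s$ and a third side of length at most $s$. So $\rho$ is a metric with values at most 1.

If $\rho_0(x,z)=0$, then (3.4) puts $x,y,z$ in one class, and induction applies. If $\rho_0(x,z)>0=\rho_0(x,y)$, the ratio is at most $\delta$. If both values are positive, use (3.4) and Lemma 3.2. $\square$

## 4 Ordinal Dimension

**Definition 4.1.** *The ordinal dimension $\mathrm{odim}$ of a similarity order is the least doubling dimension of a 2-monotone metric on $S$.*

**Theorem 4.1.** (Unification) *Let the order have disorder constant $D$, and let $\rho$ be its canonical metric with $\delta\le2^{-11}$.*

1. *$\mathrm{odim}\le\mathrm{ddim}(d)$ for every consistent metric $d$.*
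2. *$\mathrm{odim}=O(1+\log D)$.*
3. *$\mathrm{ddim}(\rho)=\Theta(\mathrm{odim})$.*

*Proof.* Part 1 holds by definition. The metric $\rho^{1/4}$ is 2-monotone, so $\mathrm{odim}\le4\,\mathrm{ddim}(\rho)$. It remains to bound $\mathrm{ddim}(\rho)$ from above in two ways.

In a $\rho$-ball of radius $R$, take a maximal set $P$ with pairwise distances above $R/2$. The balls of radius $R/2$ around $P$ cover the given ball, so it suffices to bound $|P|$. Assume $|P|\ge2$.

Given a gauge $q$, let $t=q(x,y)$ be its least value on distinct points of $P$. We claim that
$$q(x,z)\le\Lambda^{11}t\qquad\text{for all }z\in P.\tag{4.1}$$
This is clear if $z\preceq_x y$. Otherwise we use $\rho(x,y)/\rho(x,z)>1/4$ and $416\delta<1/4$. Theorem 3.1 then gives $(q(x,z)/t)^\alpha\le1664<2^{11}$, which is (4.1).

First let $d$ be a 2-monotone metric, and put $q(u,v)=\max_{w\preceq_u v}d(u,w)$. Then $d\le q\le2d$, so $q$ is a 2-gauge. By (4.1), $P$ lies in a $d$-ball of radius $6^{11}t$, and its points are at $d$-distance at least $t/2$ from each other. Hence $\log|P|=O(\mathrm{ddim}(d))$. This proves part 3.

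Next take the rank gauge and use the packing argument of [15]. The sets $\{w:\mathrm{rank}_p(w)<t/2D\}$, for $p\in P$, are disjoint by the disorder inequality. Each has at least $t/2D$ elements. By (4.1), all these elements have rank below $2D\Lambda^{11}t$ from $x$, so there are at most $3D\Lambda^{11}t$ of them. Thus $|P|\le6D^2\Lambda^{11}$. This proves part 2. $\square$

In particular, both of Indyk's examples in [15] have constant ordinal dimension.

## 5 The Hub Decomposition

A *hub* for a metric $\rho$ is a function $r:S\to[0,\infty)$ with $|r(x)-r(y)|\le\rho(x,y)$. Think of a new point $*$ joined to each $x$ by an edge of length $r(x)$. The resulting shortest-path distance on $S$ is
$$\rho^r(x,y)=\min\{\rho(x,y),\ r(x)+r(y)\}.$$

**Theorem 5.1.** (Hub decomposition) *Let $\rho$ be the canonical metric, and let $d$ be a consistent metric of aspect ratio at most $1/\delta$. There are hubs $r_k$ and numbers $\lambda_k>0$, for $k\in\mathbb Z$, such that for all $x,y$,*
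$$d(x,y)\le\sum_k\lambda_k\min\{\rho(x,y),r_k(x)\}\le\sum_k\lambda_k\,\rho^{r_k}(x,y)\le5000\,d(x,y).$$

*Proof.* Define
$$g_k(x)=\max_{u,v\in S}\big[d(u,v)-2^k\rho(x,u)-2^k\rho(x,v)\big]\ \ge\ 0.$$
The function $g_k$ is $2^{k+1}$-Lipschitz with respect to $\rho$. It is nonincreasing in $k$, vanishes for large $k$, and tends to the diameter of $d$ as $k\to-\infty$. Put
$$\lambda_k=6\cdot2^k,\qquad r_k=(g_k-g_{k+1})/\lambda_k.$$
Then $r_k$ is a hub, and $\sum_{j\ge k}\lambda_jr_j=g_k$. Fix $x\ne y$. The middle inequality is immediate.

For the first inequality, suppose that $r_k(x)\le\rho(x,y)$ for all $k$. Then the sum equals the diameter of $d$. Otherwise let $k$ be the largest index with $r_k(x)>\rho(x,y)$. The sum is then at least $\lambda_k\rho(x,y)+g_{k+1}(x)$. Taking $u=x$ and $v=y$ in the definition of $g_{k+1}$ shows that this is at least $d(x,y)$.

For the last inequality, let $k$ be the least integer with $2^k\ge416\,d(x,y)/\rho(x,y)$. If $d(x,w)>d(x,y)$, then Theorem 3.1 and the bound on the aspect ratio give $d(x,w)\le2^k\rho(x,w)$. So $d(x,w)-2^k\rho(x,w)\le d(x,y)$ for every $w$. By the triangle inequality, $g_k(x)\le2d(x,y)$. Symmetrically, $g_k(y)\le2d(x,y)$. Therefore
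$$\sum_j\lambda_j\rho^{r_j}(x,y)\le\sum_{j<k}\lambda_j\rho(x,y)+g_k(x)+g_k(y)\le(12\cdot416+4)\,d(x,y).\qquad\square$$

The first sum involves the hub at only one endpoint. This will let us orient each edge of a network and charge it to its tail.

## 6 Network Design in the Combinatorial Framework

A function $f:2^S\to\{0,1\}$ is *proper* [11] if:

- $f(S)=0$;
- $f(U)=f(S\setminus U)$ for all $U$;
- $f(U)=f(V)=0$ implies $f(U\cup V)=0$ for disjoint $U,V$.

Call $U$ *satisfied* if $f(U)=0$. Satisfied sets are closed under disjoint unions and nested differences.

A graph *crosses* $U$ if it has an edge with exactly one endpoint in $U$. A forest on $S$ is *feasible* if it crosses every unsatisfied set, or equivalently, if all its components are satisfied. For Steiner forest, $f(U)=1$ when $U$ separates some demand pair. We write $d(F)$ for the total length of $F$ under $d$.

We now take an arbitrary metric $\rho$ and build one feasible forest that is good for every hub.

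### 6.1 Data Structures

**Moat processes.** A moat process maintains a partition of $S$, initially into singletons. At each time, every part is either *growing* or *idle*. The *load* of a point starts at zero and rises at unit rate while its part grows.

When the loads of points $x,y$ in different parts add up to $\rho(x,y)$, the process *buys* the edge $xy$ and merges the two parts. Simultaneous merges are made one at a time, and the partition at time $t$ is the one after all of them. The bought edges form a forest in which each part spans a subtree.

A *moat* is a set $U$ that is a growing part for a positive amount of time. That amount is its *width* $\omega(U)$. By construction,
$$\sum_{U\text{ separating }x,y}\omega(U)\le\rho(x,y),\quad\text{with equality if }xy\text{ is bought}.\tag{6.1}$$

We run two processes on the same clock.

- In *process 1*, a part grows exactly when it is unsatisfied. Its widths are $\omega_1$, and its forest is $F_1$.
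- In *process 2*, each part has an account, initially empty. Every growing part of process 1 pays at rate 4 into the account of the part that contains it. A part grows, spending at rate 1, as long as it has income or a positive balance. Accounts are added at merges. The widths are $\omega_2$.

At equal times, process 2 merges first. Then each part of process 1 always lies inside a part of process 2. Indeed, as long as this holds, the loads of process 2 dominate those of process 1, so process 2 joins any two points no later than process 1 does. Both processes eventually stop.

**Cores and groups.** A *core* is a maximal set of points that first belong to an idle part of process 1 at the same time and in the same part. *Groups* are defined in the same way from process 2. We call that moment the *time* of the core or group.

Cores partition $S$, and so do groups. An idle part of process 1 is a union of cores, and an idle part of process 2 is a union of groups. An idle part of process 2 consists of idle parts of process 1. Hence each core lies in a single group, and the group's time is no earlier than the core's. A core is an idle part with earlier cores removed, so by induction every core is satisfied.

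**Owners and mass.** Let $U$ be a moat of process 1. Its points that have already been idle form a union of cores, which is satisfied. The remaining points therefore form an unsatisfied set. They all belong to one core, which we call the *owner* of $U$. Since cores are satisfied, *$U$ contains some but not all points of its owner.*

For a union $B$ of cores, the *mass* $m(B)$ is the total width of the moats that its cores own. A core owns a growing moat at every moment before its time. So *a moat owned by $B$ grows only at times at most $m(B)$.*

### 6.2 Algorithm

For a set $B$ inside one tree of $F_1$, let $T_B$ be the minimal subtree that contains $B$.

1. Run both processes. Make every core a *block*.
2. While there are distinct blocks $B,B'$ in the same group such that $T_B$ crosses a moat owned by $B'$, merge them.
3. *Link* blocks $B,B'$ if some pair of their points is at distance at most $5\min\{m(B),m(B')\}$. A *cluster* is the union of a connected component of linked blocks.
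4. Output a minimum spanning tree of each cluster, oriented toward an arbitrary root.

Step 2 maintains the following invariant: at the time $\sigma$ of its group, each block lies in one part of process 1. Indeed, a moat owned by $B'$ lies in the part that contains $B'$ at time $\sigma$, and $T_B$ meets that moat. In particular, $T_B$ is always defined.

Each cluster is a disjoint union of cores, so the output is feasible.

### 6.3 Analysis

We use two elementary facts.

**(F1)** If the minimal subtree containing a set $X$ has exactly one edge leaving $A$, then $X$ has points both inside and outside $A$.

**(F2)** Take a forest with at least one edge, whose nodes are black or white. Suppose that no white node has degree 1 and that $b$ black nodes are non-isolated. Then the black degrees sum to at most $2b-2$.

**Lemma 6.1.** (Blocks pay for themselves) *Every final block satisfies $\rho(T_B)\le4m(B)$.*

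*Proof.* We first show that no idle part $A$ of process 1 has exactly one edge of $T_B$ leaving it. For a core, this follows from (F1).

Suppose that it first fails when $B$ and $B'$ are merged because $T_B$ crosses a moat $U$ owned by $B'$. Then neither $T_B$ nor $T_{B'}$ crosses $A$, and by (F1) they lie on opposite sides of $A$.

- If $T_B$ is inside $A$, then $U\subset A$, because any two parts are nested or disjoint. So $A$ meets $B'$, a contradiction.
- If $T_{B'}$ is inside $A$, then $A$ is an idle part that contains the owner of $U$. Again $U\subset A$. So $A$ meets $T_B$, a contradiction.

Now fix a time, contract the parts of process 1, and color the growing parts black. Apply (F2) to $T_B$ and integrate over time. With (6.1), this gives
$$\rho(T_B)\le2\sum_{U\text{ crossed by }T_B}\omega_1(U).\tag{6.2}$$

Call a crossed moat $U$ *foreign* if $B$ does not own it. Let $\sigma$ be the time of the group of $B$, and let $C$ be the idle part of process 2 that contains $B$ at that time. The tree $T_B$ lies in one part of process 1 at time $\sigma$, so $U\subset C$. By step 2, the owner of a foreign moat is not in the group of $B$. It is therefore in a group with an earlier time $\sigma'<\sigma$.

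At time $\sigma'$, the set $U$ lies in an idle part $C'$ of process 2 that is disjoint from $B$. The account of $C'$ is empty. Trace the money, say first in, first out. The whole amount $4\omega_1(U)$ paid by $U$ was spent on moats $W$ of process 2 with $U\subseteq W\subseteq C'$. The tree $T_B$ meets $U$ and has points outside $C'$, so it crosses each such $W$. Hence, by (6.1),
$$4\sum_{U\text{ foreign}}\omega_1(U)\le\sum_{W\text{ crossed by }T_B}\omega_2(W)\le\rho(T_B).$$
Substituting in (6.2) gives $\rho(T_B)\le2m(B)+\rho(T_B)/2$. $\square$

From now on, fix a hub $r$ and a feasible forest $F^*$. For a graph on $S\cup\{*\}$, let $\ell$ denote its length, where an edge $xy$ has length $\rho(x,y)$ and a hub edge $x*$ has length $r(x)$.

**Lemma 6.2.** (Groups are cheap to connect together) *There is a forest $J$ on $S\cup\{*\}$ in which every group is connected and $\ell(J)\le8\rho^r(F^*)$.*

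*Proof.* Replay process 2. Call a part *grounded* once it contains a point $x$ with load at least $r(x)$. Build a forest $J_0$ as follows.

- When the load of a point $x$ in an ungrounded part reaches $r(x)$, add the edge $x*$.
- When the process buys an edge, add it unless both parts are grounded.

Handle simultaneous events one at a time, groundings first. At any time, the components of $J_0$ are the ungrounded parts, together with one component made of $*$ and all grounded parts. Let $J$ be the union, over all groups, of the minimal subtrees of the final $J_0$ that contain them.

The length of an edge of $J$ equals the total load of its endpoints in $S$ at the moment it is added. So $\ell(J)$ is the integral over $t$ of the number of endpoints, lying in growing parts, of edges of $J$ added after time $t$.

At time $t$, contract the current components of $J_0$. The later edges of $J$ form a forest. Color the idle ungrounded parts white and all other nodes black. A white node is a union of groups, so by (F1) its degree is not 1. By (F2), the integrand is at most twice the number of growing ungrounded parts. Thus $\ell(J)$ is at most twice the money spent by ungrounded parts.

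An ungrounded part is formed only from ungrounded parts, so this money was also paid into ungrounded parts. Let $\omega'(U)\le\omega_1(U)$ be the time for which the moat $U$ grows inside an ungrounded part. We obtain $\ell(J)\le8\sum_U\omega'(U)$.

During such time, the process 2 load of each $x\in U$ is rising and is below $r(x)$. Therefore $\sum_{U\ni x}\omega'(U)\le r(x)$. Together with (6.1), this gives
$$\sum_{U\text{ separating }x,y}\omega'(U)\le\rho^r(x,y).$$
Every moat of process 1 is unsatisfied, so $F^*$ crosses it. Summing over the edges of $F^*$ gives $\sum_U\omega'(U)\le\rho^r(F^*)$. $\square$

Different groups may share edges of $J$. The next lemma removes this sharing.

**Lemma 6.3.** (Clusters are cheap to connect separately) *For each cluster $X$ there is a connected graph $J_X$ on a subset of $S\cup\{*\}$ that contains $X$, with $\sum_X\ell(J_X)\le22\,\ell(J)$.*

*Proof.* Call the components of $J-*$ *branches*. For a branch $Q$, let $h(Q)$ be its length plus the length of its hub edge, if it has one. Then $\sum_Qh(Q)=\ell(J)$. If $Q$ has a hub edge, then $r\le h(Q)$ on $Q$. If a block meets several branches, then all of them have hub edges, because the block is connected in $J$.

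Call a block $B$ *small* if it lies in one branch or if $m(B)\le\min_Br$. Call it *large* otherwise.

*Small blocks.* We claim that their total mass is at most $2\ell(J)$. By (6.1), the moats of process 1 crossed by $J-*$ have total width at most $\ell(J)$.

Any other moat $U$ owned by a small block $B$ is a union of branches. It contains some but not all of $B$. So $B$ meets several branches, and $m(B)\le\min_Br$. Charge $U$ to a branch $Q\subseteq U$ that meets $B$. The moat $U$ grows only at times at most $m(B)\le h(Q)$. Distinct moats containing $Q$ grow at disjoint times, so $Q$ is charged at most $h(Q)$. This proves the claim.

*Large blocks.* By Lemma 6.1, a large block $B$ has diameter at most $4m(B)$. Hence $r\le5m(B)$ on $B$. Let $V$ be the union of the large blocks. Every branch that meets $V$ has a hub edge. Shortcutting Euler tours of these branches gives a tree on $V\cup\{*\}$ of length at most $2\ell(J)$. Orient it toward $*$.

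Suppose that an edge $v\to v'$ of this tree joins different clusters. The blocks of $v$ and $v'$ are not linked, so $\rho(v,v')>\min\{r(v),r(v')\}$. It follows that $r(v)\le2\rho(v,v')$. Replace each such edge by $v\to*$. Now every cluster $X$ that meets $V$ has its own tree on $(X\cap V)\cup\{*\}$. These trees have total length at most $4\ell(J)$.

*Assembling $J_X$.* Start with this tree, if there is one, and add $T_B$ for each small block $B\subseteq X$. In the link graph of $X$, contract all large blocks into a root. If there are none, use any block as the root. Take a spanning tree of the result, and join each non-root block $B$ to its parent by an edge of length at most $5m(B)$.

Each small block contributes at most $9m(B)$. The total is at most $4\ell(J)+18\ell(J)$. $\square$

**Lemma 6.4.** *Let $T$ be a minimum spanning tree of $X$ under $\rho$, oriented toward a root. Let $G$ be a connected graph on a subset of $S\cup\{*\}$ that contains $X$. Then*
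$$\sum_{(x\to y)\in T}\min\{\rho(x,y),r(x)\}\le3\,\ell(G).$$

*Proof.* Consider the components $Q$ of $G-*$ that meet $X$. A minimum spanning tree of $X\cap Q$ has length at most $2\ell(Q)$. If there is only one such component, we are done. Otherwise each has a hub edge. Let $h(Q)$ be $\ell(Q)$ plus the length of one such edge, so that $r\le h(Q)$ on $Q$.

The left side equals $\int_0^\infty N(t)\,dt$, where $N(t)$ counts the edges $x\to y$ with $\rho(x,y)>t$ and $r(x)>t$. Define the *$t$-components* of a set by joining its points at distance at most $t$. Each $t$-component of $X$ spans a subtree of $T$ and has at most one outgoing edge. So the counted edges have their tails in distinct $t$-components.

Let $n_Q(t)$ be the number of $t$-components of $X\cap Q$. Then
$$N(t)\le\sum_Qn_Q(t)\,\mathbf 1[t<h(Q)]\le\sum_Q\big(n_Q(t)-1+\mathbf 1[t<h(Q)]\big).$$
The integral of $n_Q(t)-1$ is the length of a minimum spanning tree of $X\cap Q$. So each $Q$ contributes at most $3h(Q)$. $\square$

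Lemmas 6.2, 6.3 and 6.4 together give the following.

**Theorem 6.1.** (One forest for all hubs) *For every finite metric $\rho$ and every proper function, the algorithm returns a feasible oriented forest $F$ such that, for every hub $r$ and every feasible forest $F^*$,*
$$\sum_{(x\to y)\in F}\min\{\rho(x,y),r(x)\}\le528\,\rho^r(F^*).$$

**Theorem 6.2.** (Network design from ranks) *There is a deterministic polynomial-time algorithm that takes a similarity order and oracle access to a proper function, and returns a feasible forest $F$ with the following guarantee. For every consistent metric $d$ and every feasible forest $F^*$,*
$$d(F)\le3\cdot10^6\,d(F^*).$$

*Proof.* Compute the canonical metric with $\delta$ as a formal variable. Each distance is a monomial in $\delta$ of degree below $n$, with a coefficient of polynomial bit length.

The algorithm of Section 6.2 only adds distances, multiplies them by rationals, and compares the results. Its two processes have $O(n)$ events. So it runs in polynomial time on polynomials in $\delta$, where the sign of a polynomial is that of its lowest nonzero coefficient. Its output $F$ is also the output for every sufficiently small real $\delta>0$.

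Given $d$, choose such a $\delta$ with $1/\delta$ above the aspect ratio of $d$. By Theorems 5.1 and 6.1,
$$d(F)\le\sum_k\lambda_k\sum_{(x\to y)\in F}\min\{\rho(x,y),r_k(x)\}\le528\sum_k\lambda_k\,\rho^{r_k}(F^*)\le528\cdot5000\,d(F^*).\qquad\square$$

## 7 Directions for Further Work

Our construction reads the entire order. When the ordinal dimension is bounded, can a metric with the properties of Theorem 3.1 be built implicitly from a near-linear number of comparisons? Can it be maintained under insertions and deletions?

Theorem 5.1 makes no reference to a particular optimization problem. Which other problems have one solution that is good for every hub? Survivable network design and buy-at-bulk routing are natural candidates. For Steiner forest, the best deterministic factor lies between $4/3$ and the bound of Theorem 6.2, and we expect it to be small.

Finally, bisection requires every point to compare all the others. We do not know whether a canonical metric exists when the lists are only partial orders, or when similarity is defined only between two sides, such as users and items.
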